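# Variable priority recovers the union of all Markov boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection is usually analyzed as though a single minimal set of features explained the response. When some features are computed from others, there can be exponentially many such sets, called Markov boundaries, and the natural target is their union. Lu and Ishwaran observed in a simulation that their rule-based score, VarPro, appears to find this union while examining one variable at a time. We prove this for rules with random cuts. With rules of width $h$, the score has a positive limit for a variable in every boundary, vanishes no faster than $h$ for a variable in some boundary, and is $o(h)$ for every other variable. The result covers linear relations among the features and a class of nonlinear ones, and it requires no smoothness of the regression function. It rests on a structure theorem showing that any one boundary determines the union of all of them. When derived features come from short formulas, the union can be recovered in polynomial time from $O(\log p)$ observations, even if some of its members occur only in boundaries of size proportional to $p$. Without a geometric condition, deciding membership is NP-hard.

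## 1. Introduction

A predictive model is easier to understand when its accuracy can be traced to a few features, but there is often more than one way to choose them. Data sets record weight, height and body mass index, or the parts of a composition together with their total. A method that reports one adequate set of features then hides the others.

Let $Y$ be the response and $X=(X^{(1)},\ldots,X^{(p)})$ the features. Write $X^{(A)}$ for the coordinates in a set $A$. Following Lu and Ishwaran [8], the target is $\psi(X)=\mathbb E(g(Y)\mid X)$, where the analyst chooses $g$.

**Definition 1.1.** *A set $A$ is sufficient if $\psi(X)$ is almost surely a measurable function of $X^{(A)}$. A Markov boundary is a minimal sufficient set. The signal set $\mathcal U$ is the union of all Markov boundaries. A signal variable is indispensable if it lies in every boundary and replaceable otherwise. The remaining variables are noise.*

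Supersets of sufficient sets are sufficient, so

$$
s\in\mathcal U\iff A\text{ is sufficient and }A\setminus\{s\}\text{ is not, for some }A. \tag{1}
$$

If $X$ has a strictly positive density, the boundary is unique [13, 15] and can be found in polynomial time [11]. Without uniqueness, methods that test one variable given all the others, such as knockoffs [5], target the intersection of the boundaries, which may be empty. All-relevant selection [11] admits noise variables that are correlated with the signal.

Algorithms designed for multiple boundaries, such as KIAMB [14] and TIE* [17], search for the boundaries themselves, at exponential cost in the worst case. Other work tests uniqueness [19], treats the single constraint of compositional data [2], or estimates the rough-set analogues of the boundaries and their intersection [18]. For discrete features, membership in the union is a version of the NP-complete prime attribute problem [9].

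VarPro [8] compares the average response in the region of a rule with the average after the conditions on one variable are released. In their closing discussion, Lu and Ishwaran suggest that it tends to select $\mathcal U$, and they support this with a simulation. Their theory does not explain the observation. In that simulation, the features left after any one release still determine $\psi$. Hence the population score of *every* variable tends to zero as the rules shrink.

### 1.1 Contributions of this work and outline of the paper

We show that the union is identified by the rate at which the score vanishes. Section 2 defines the rules and a partition of the features into blocks. Section 3 proves that $\mathcal U$ is the union of the blocks met by any one boundary, that VarPro separates the three types of variables, and that thresholding it estimates $\mathcal U$ consistently. Section 4 gives a high-dimensional procedure. To our knowledge it is the first polynomial-time method with a finite-sample guarantee for the union in a nonparametric model. Section 5 treats general nonlinear relations, and Section 6 discusses limitations. Proofs are in the Appendix.

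When both $\psi$ and the relations are linear, the boundaries form a matroid port, and the block structure is classical [7, 6]. Ports play a similar role in secret sharing [4]. What is new here is the extension to nonlinear relations and arbitrary responses, and the fact that releasing one variable detects this structure.

## 2. Rule release with redundant features

### 2.1 Random rules and the VarPro score

Cut each coordinate axis at the points of a Poisson process of intensity $1/h$, independently across axes and of the data. The cells of the resulting grid are rectangles with sides of order $h$. Those containing data are leaves of a tree and serve as our rules.

For a cell $R$, the released region $R^s$ drops the constraint on $x^{(s)}$. Let $n(R)$ be the number of observations in $R$, let $\hat\theta(R)$ be their average value of $g(Y_i)$, and let $\theta(R)=\mathbb E(g(Y)\mid X\in R)$. The score $\hat\Delta_h(s)$ is the average, over $T$ independent grids, of

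$$
\sum_R\frac{n(R)}{n}\,\big|\hat\theta(R^s)-\hat\theta(R)\big|. \tag{2}
$$

This is the importance score of [8], with the weights used in their algorithm. Its population version, with expectation over the grid, is

$$
\Delta_h(s)=\mathbb E\sum_R\mathbb P(X\in R)\,\big|\theta(R^s)-\theta(R)\big|.
$$

**Example 1.** Let $(X^{(1)},X^{(2)})$ be uniform on the unit square, $X^{(3)}=X^{(1)}+X^{(2)}$ and $\psi=X^{(1)}$. The boundaries are $\{1\}$ and $\{2,3\}$. For illustration, take $1/h$ to be an integer and cut at the multiples of $h$. Each rule is then half of a small square, and releasing $X^{(3)}$ restores the square. The mean of $\psi$ moves by $h/6$, although $X^{(1)}$ is still constrained.

This example also explains why we use random widths. If $\psi=X^{(1)}-X^{(2)}$, then $\{1,3\}$ is a boundary, but symmetry gives $X^{(3)}$ a score of zero on the regular grid. ∎

### 2.2 Relations and blocks

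Exact relations confine $X$ to a manifold $\mathcal X\subseteq\mathbb R^p$ of some dimension $m$. Call a set $A$ *free* if the differentials $dx^{(j)}$, $j\in A$, are linearly independent on the tangent space. Assumption (A2) below ensures that this does not depend on the point. A *basis* is a maximal free set, and a *circuit* is a minimal set that is not free.

We use Whitney's theorem [12, Section 4.1]: *in any finite family of vectors, being the same member or lying in a common circuit is an equivalence relation.*

**Definition 2.1.** *The blocks are the equivalence classes of the features under this relation.*

Blocks do not depend on the response, and different blocks may be strongly correlated.

**Example 2.** In the simulation of [8], $X$ is Gaussian with $p=150$ and

$$
X^{(3)}=\tfrac14X^{(1)}+\tfrac34X^{(2)},\qquad X^{(4)}=\tfrac34X^{(1)}+\tfrac14X^{(2)},\qquad \psi=X^{(1)}+X^{(2)}.
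$$

Every pair from $\{1,2,3,4\}$ is a boundary, so no variable is indispensable. These four variables form one block. Each of the 146 correlated noise variables is a block by itself. ∎

**Key idea.** *Releasing a variable changes the shape of the region occupied by its own block, which moves the mean of $\psi$ at first order. Another block is only reweighted by a nearly constant factor, which has a smaller effect.*

## 3. Theory

We make three assumptions. Apart from moments, none of them concerns the response.

**(A1)** $X$ takes values in an embedded $C^\infty$ manifold $\mathcal X\subseteq\mathbb R^p$ of dimension $m\ge1$, on which it has a density that is locally bounded away from zero. Both $X$ and $g(Y)$ have moments of all orders.

**(A2)** For every $A$, the map $x\mapsto x^{(A)}$ has constant rank on $\mathcal X$, and its slices $\{x\in\mathcal X:x^{(A)}=a\}$ are connected.

**(A3)** For every union $D$ of blocks, let $\mu_a$ be the conditional law of the other features given $X^{(D)}=a$. In total variation norm,

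$$
\|\mu_a-\mu_{a'}\|\le\{L(a)+L(a')\}\,\|a-a'\|_\infty ,
$$

where $L\ge0$ and $\mathbb E L(X^{(D)})^r<\infty$ for some $r>1$.

Assumption (A2) holds for any system of linear relations on a relatively open convex set. It is preserved by smooth monotone changes of scale with nonzero derivative, so it also covers products and ratios of positive features. A further example is $(u,v,u+v,u/v)$ with $u,v>0$.

Assumption (A3) is a weighted form of a standard condition in conditional independence testing [10]. It holds if $\mathcal X$ is a product over blocks and the log density is Lipschitz. It also holds for every Gaussian law, singular or not, since $\mu_a$ is then a linear translate of a fixed Gaussian within its own support. Thus Example 2 satisfies all three assumptions.

### 3.1 Structure of the Markov boundaries

**Theorem 3.1.** *Assume (A1) and (A2).*

1. *For every Markov boundary $M$, the set $\mathcal U$ is the union of the blocks that meet $M$.*
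2. *A variable is noise if and only if the complement of its block is sufficient.*
3. *A signal variable is indispensable if and only if it is a block by itself.*

When $m=p$ all blocks are singletons, and the classical uniqueness theorem follows.

The proof applies unchanged to a countable family of functions $g$, such as the indicators of $\{Y\le y\}$ for rational $y$. It therefore also covers boundaries defined by conditional independence. In that case, part 2 shows that a conditional independence test of a whole block tests exactly the hypothesis $s\notin\mathcal U$.

### 3.2 Limiting behavior for signal and noise variables

**Theorem 3.2.** *Assume (A1)–(A3) and let $h\to0$.*

1. *If $s$ is indispensable, then $\Delta_h(s)$ has a positive limit.*
2. *If $s$ is replaceable, then $\Delta_h(s)\to0$ and $\liminf \Delta_h(s)/h>0$.*
3. *If $s$ is noise, then $\Delta_h(s)/h\to0$.*

*If $\psi$ is a Lipschitz function of each Markov boundary, the score has exact order $h$ in case 2 and is $O(h^2)$ in case 3.*

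No interaction or symmetry can therefore push the score of a signal variable below order $h$. This is so even when $\psi$ is nowhere continuous.

### 3.3 Consistent selection of the union

For a rough $\psi$, the convergence in case 3 has an unknown rate, so the cutoff must come from the data. Refine each grid by adding Poisson cuts until the intensity is $h^{-2}$. Let $\hat\omega_h$ be the score (2) obtained by using the refined cells as rules and releasing all the added cuts, averaged over the $T$ grids. Select

$$
\hat{\mathcal U}=\Big\{s:\ \hat\Delta_h(s)>\frac{h}{\log\{2+1/(\hat\omega_h+h)\}}\Big\}. \tag{3}
$$

**Theorem 3.3.** *Assume (A1)–(A3), with $p$ fixed and i.i.d. data. If $h\to0$, $n\ge h^{-2p-6}$ and $T\ge h^{-4}$, then*

$$
\mathbb P(\hat{\mathcal U}=\mathcal U)\to1 .
$$

*This remains true if, before the grids are drawn, each $X_i$ is altered arbitrarily by at most $h^5$ in $\ell_1$ norm.*

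The procedure uses no artificial data and no search over subsets. It is not told the relations or the blocks. The last statement allows the recorded relations to be only approximate, as happens with rounding.

## 4. Modified VarPro for high-dimensional data

Rules that constrain every feature are of little use when $p$ is large. Theorem 3.1 lets us work with short rules, by treating each selected feature as a new response.

Suppose the targets $Z_0=g(Y)$ and $Z_j=X^{(j)}$, $1\le j\le p$, take values in $[0,1]$. Write $\psi_j=\mathbb E(Z_j\mid X)$ and fix $k\ge1$. We use a minimum signal condition and a sparsity condition.

**(A4)** There are $K\ge1$ and $\gamma\in(0,1]$ such that, for all $j$ and all $|A|\le k$, either $\psi_j$ is a $K$-Lipschitz function of $X^{(A)}$ in the supremum norm, or $\mathbb E\operatorname{Var}(\psi_j\mid X^{(A)})\ge\gamma$.

**(A5)** Some Markov boundary has at most $k$ members. In some unknown order, each feature either increases the rank of the preceding differentials or is a function of at most $k$ preceding features.

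Cut each axis into $N=\lceil3K/\sqrt\gamma\rceil$ equal intervals and release all variables outside $A$. Let $\hat V_j(A)$ be the sample mean squared deviation of $Z_j$ from its averages over the resulting rules.

**Algorithm 1** (*Chained VarPro*).

1. Compute $\hat V_j(A)$ for $0\le j\le p$ and $|A|\le k$. Put $\hat v_0=\min_A\hat V_0(A)$, and $\hat v_j=0$ for $j\ge1$.
2. Accept $A$ for target $j$ if $\hat V_j(A)\le\hat v_j+\gamma/2$.
3. Join $j$ and $s$ if some $A$ is accepted for $j$ but is no longer accepted when $s$ is released.
4. Return the features connected to vertex $0$ by a path.

**Theorem 4.1.** *Assume (A1), (A2) and (A4). For a universal constant $C$, let*

$$
n\ge C\gamma^{-2}\{N^k\log(2/\gamma)+k\log p+\log(1/\alpha)\}.
$$

*(a) Under (A5), Algorithm 1 returns $\mathcal U$ with probability at least $1-\alpha$, using $O(np^{k+1})$ operations.*

*(b) If instead $m\le k$, the variant in Appendix E has the same guarantee and uses $O(mnp)$ operations.*

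Part (a) places no bound on the number of boundaries, or on the size of any but one of them.

**Example 3.** Let $W_1,\ldots,W_d$ be independent and uniform on $(0,1)$. Take as features these variables and the averages $(W_i+W_{i+1})/2$, and let $\psi=W_1$. The assumptions hold with $k=2$ and constants independent of $d$. Every boundary containing $W_d$ also contains all $d-1$ averages. Nevertheless, Algorithm 1 establishes from $O(\log d)$ observations that $W_d$ is a signal variable. ∎

## 5. General nonlinear relations

Assumption (A2) can fail when a relation has several branches. If $X^{(2)}=(X^{(1)})^2$ and $X^{(1)}$ is symmetric, then $X^{(2)}$ replaces $X^{(1)}$ once a rule fixes the sign. This suggests a rule-wise target. Let $\mathcal U^*$ be the set of variables that belong to a Markov boundary of the conditional law given $X\in R$, for some open rectangle $R$ of positive probability. Taking $R=\mathbb R^p$ shows that $\mathcal U\subseteq\mathcal U^*$.

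**(A2′)** $\psi$ is continuous, and $\mathcal X$ is a product of connected real-analytic manifolds $\mathcal X_C$, one for each block $C$, where blocks are computed at a generic point.

The geometric part holds whenever some features range over an open rectangle and the others are arbitrary analytic functions of them.

**Theorem 5.1.** *Replace (A2) by (A2′). Then $\mathcal U^*$ is the union of the blocks met by any one Markov boundary. Under (A3), $\liminf\Delta_h(s)/h>0$ for $s\in\mathcal U^*$, and $\Delta_h(s)=o(h)$ otherwise. Theorems 3.3 and 4.1(a) hold with $\mathcal U^*$ in place of $\mathcal U$.*

Recovering $\mathcal U$ itself efficiently requires more than smooth formulas.

**Proposition 5.2.** *Suppose the features and response are given as monomials in independent uniform variables, with each feature of degree at most three. Deciding whether a specified feature belongs to $\mathcal U$ is NP-hard.*

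The difficulty comes from signs. If the underlying variables are positive, the relations become linear after taking logarithms, and Theorem 3.1 reduces the question to Gaussian elimination.

## 6. Discussion

The observation of Lu and Ishwaran is correct for random rules, and it reflects a general property of redundant continuous features. All Markov boundaries meet the same blocks, and every variable in those blocks belongs to some boundary. The limit of the VarPro score identifies the intersection of the boundaries, while its first-order behavior identifies their union.

There are limitations. We have not analyzed the guided CART rules or the standardized score used in the VarPro software. A purely greedy tree may never split on a replaceable variable, so some randomization is needed. Theorem 3.3 is for fixed $p$, and its sample size condition is exponential in $p$. Theorem 4.1 avoids this at the price of known constants and either short formulas or low intrinsic dimension. Redundancy among discrete features is not covered.

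## Appendix A: Two lemmas on blocks and sufficiency

For a basis $B$, the features $x^{(B)}$ are local coordinates on $\mathcal X$. Let $\partial_s^B$, $s\in B$, be the coordinate vector fields. Thus $\partial_s^Bx^{(s)}=1$, and $\partial_s^Bx^{(j)}=0$ for the other $j\in B$.

Say that a tangent vector *moves only $C$* if its coordinates outside $C$ vanish. If $j\notin B$ and $\partial_s^Bx^{(j)}\ne0$, then $dx^{(s)}$ occurs in the expansion of $dx^{(j)}$ in the basis, so $j$ and $s$ share a circuit. Hence $\partial_s^B$ moves only the block of $s$.

Every smooth vector field satisfies $V=\sum_{s\in B}(Vx^{(s)})\partial_s^B$. Grouping terms by block gives

$$
V=\sum_C V_C, \tag{4}
$$

where $V_C$ is smooth and tangent, moves only $C$, and agrees with $V$ in those coordinates.

By (A1), $\psi$ is locally integrable. Its derivatives are understood as distributions.

**Lemma A.1.** *Let $s$ lie in block $C$. Suppose that, on an open set, $\partial_s^B\psi=0$ for every basis $B\ni s$. Then $V\psi=0$ there for every smooth field $V$ that moves only $C$.*

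*Proof.* Fix a point, and let $T_C$ be the space of tangent vectors that move only $C$. We first show that the vectors $\partial_s^B$, $B\ni s$, span $T_C$.

Let $w$ be a linear form on the tangent space that does not vanish on $T_C$. In the expansion of $w$ in any basis, some $dx^{(t)}$ with $t\in C$ has a nonzero coefficient. Add $w$ to the family $dx^{(1)},\ldots,dx^{(p)}$. It shares a circuit with $dx^{(t)}$, and so by Whitney's theorem it shares a circuit with $dx^{(s)}$.

Delete $w$ from this circuit and extend the remaining free set to a basis $B$. The coefficient of $dx^{(s)}$ in the expansion of $w$ is then nonzero, and it equals $w(\partial_s^B)$. Thus a form that vanishes on all the $\partial_s^B$ vanishes on $T_C$, which proves the spanning claim.

Choose some of these fields that form a basis of $T_C$ at the point. They remain a basis nearby, because $T_C$ has constant dimension. Locally, $V$ is therefore a combination of them with smooth coefficients, and $V\psi=0$. ∎

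**Lemma A.2.** *A set $A$ is sufficient if and only if $V\psi=0$ for every smooth field $V$ with $Vx^{(j)}=0$ for all $j\in A$. The "only if" part does not require connected slices.*

*Proof.* Extend a maximal free subset $I$ of $A$ to a basis $B$. Cover $\mathcal X$ by countably many charts $O_i$ in which $x^{(B)}$ ranges over an open rectangle. In each chart, $x^{(A)}$ is a function of $x^{(I)}$. The fields in question are the smooth combinations of $\partial_j^B$, $j\in B\setminus I$. So the stated condition says exactly that $\psi=f_i(x^{(I)})$ almost everywhere on each $O_i$, for Borel functions $f_i$. This proves "only if".

For the converse, Fubini's theorem gives $f_i=f_{i'}$ almost everywhere on the open set $x^{(I)}(O_i\cap O_{i'})$. Let $E\subset\mathbb R^I$ be a Borel null set containing the exceptions for all pairs $i,i'$.

The functions $f_i(x^{(I)})$ define a single version of $\psi$ on $\{x:x^{(I)}\notin E\}$, which has probability one and is a union of slices. This version is locally constant on each slice, and hence constant on it by (A2). It equals $f(x^{(A)})$, where $f(a)=f_i(a^{(I)})$ for the first $i$ with $a\in x^{(A)}(O_i)$. These images are $\sigma$-compact, so $f$ is measurable. ∎

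## Appendix B: Structure of the boundaries (proof of Theorem 3.1)

Call $s$ *active* if $\partial_s^B\psi\ne0$ for some basis $B\ni s$, and let $D$ be the set of active variables. We show that $D=\mathcal U$.

If $s$ is not active, Lemma A.1 shows that every field moving only its block annihilates $\psi$. No variable in that block is then active. Hence $D$ is a union of blocks.

Let $s$ be active, with corresponding basis $B$. By Lemma A.2, $B$ is sufficient and $B\setminus\{s\}$ is not. Therefore $s\in\mathcal U$ by (1). Moreover, a set $A$ that misses the block of $s$ is not sufficient, because $\partial_s^B$ annihilates $x^{(A)}$. So every boundary meets every block of $D$.

Next let $A$ be sufficient, and let $V$ annihilate $x^{(A\cap D)}$. Consider the decomposition (4). If $C\subseteq D$, then $V_C$ annihilates $x^{(A)}$, so $V_C\psi=0$ by Lemma A.2. For the other blocks, $V_C\psi=0$ by Lemma A.1. Thus $V\psi=0$, and $A\cap D$ is sufficient. Every boundary is therefore contained in $D$.

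This proves $D=\mathcal U$ and part 1, from which part 2 follows. For part 3, every boundary meets a singleton block of $D$. If instead the block of $s$ has another member, then $s$ lies in a circuit. The other features then contain a basis and are sufficient. ∎

## Appendix C: Limiting behavior of the score (proof of Theorem 3.2)

We find the limit by martingale convergence, then prove the lower bound for signal variables and the upper bound for noise variables. Constants do not depend on $h$.

### C.1 The limit

Couple the grids so that cuts are added as $h$ decreases. The cuts become dense almost surely. Given the grid, $\theta(R)$ and $\theta(R^s)$ are conditional expectations of $\psi$, where $R$ is the cell containing $X$. By martingale convergence and dominated convergence,

$$
\Delta_h(s)\to\mathbb E\big|\psi-\mathbb E(\psi\mid X^{(j)},\,j\ne s)\big|.
$$

This is an $L^1$ version of the total Sobol index targeted in [1]. It is positive exactly when the other features are not sufficient, that is, when $s$ is indispensable.

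Let $\omega_h$ be the population version of $\hat\omega_h$. Both the refined and the unrefined cell means converge to $\psi$ in $L^1$, so $\omega_h\to0$.

### C.2 Signal variables

The idea is that a score of $o(h)$ forces the means of neighboring cells to agree so closely that $\psi$ is constant along lines. It is in the spirit of Brezis's criterion for constant functions [3].

Let $s\in\mathcal U$. By Appendix B, $\partial_s^B\psi\ne0$ for some basis $B$. Take a small chart $O$ on which this derivative is nonzero and $y=x^{(B)}$ ranges over an open rectangle. We may assume that the density in these coordinates is at least $q_0>0$, and that the other features are $\Lambda$-Lipschitz functions of $y$ in the supremum norm.

There are a compact rectangle $Q$ and $t>0$ such that $Q_1=Q+[0,2t]e_s$ lies inside the chart and

$$
J=\int_Q|\psi(y+te_s)-\psi(y)|\,dy>0 .
$$

Otherwise the difference quotients would vanish locally, and so would the derivative.

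For $\ell\in[1,2]^{B\setminus\{s\}}$ and $a\in[1,2]$, consider the box with lower corner $y$, side $h\ell_j$ in direction $j\ne s$, and side $ha$ in direction $s$. Let $\bar\psi(y,\ell,a)$ be the mean of $\psi(X)$ given that $X\in O$ and $X^{(B)}$ lies in this box.

Suppose $y\in Q_1$ and that the adjacent boxes $(y,\ell,a)$ and $(y+hae_s,\ell,b)$ are cells of the grid on the coordinates $B$. Call the pair *good* if, for each $j\notin B$, the nearest cut on each side of $x^{(j)}(y)$ is at a distance between $4\Lambda h$ and $(4\Lambda+1)h$. Given the cuts in $B$, this event has a positive probability that depends on neither $h$ nor $y$.

No other cut meets a good pair, so its two boxes lie in cells $R,R'$ of the full grid with $R^s=(R')^s$. These cells have diameter $O(h)$. Since $\mathcal X$ is embedded, for small $h$ they meet $\mathcal X$ only inside $O$, and hence exactly in the two boxes. Each has probability at least $q_0h^m$. By the triangle inequality, their combined contribution to the score is at least

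$$
q_0h^m\,|\theta(R)-\theta(R')|.
$$

Each cell belongs to at most two good pairs. Because Poisson gaps are exponential, adjacent pairs of boxes occur with intensity

$$
h^{-m}\exp\Big(-a-b-\sum_j\ell_j\Big)\,dy\,d\ell\,da\,db .
$$

Consequently, for some $c>0$ and independent uniform $\ell,a,b$,

$$
\Delta_h(s)\ge c\,\mathbb E\int_{Q_1}\big|\bar\psi(y+hae_s,\ell,b)-\bar\psi(y,\ell,a)\big|\,dy. \tag{5}
$$

Now chain these differences. Let $H=\lfloor 2t/(3h)\rfloor$, take independent uniform $a_1,\ldots,a_{H+1}\in[1,2]$, and put $t_i=h(a_1+\cdots+a_i)$. For $i\le H$ we have $t_i\le2t$, so $Q+t_ie_s\subseteq Q_1$. Telescoping and applying (5) to each of the $H$ terms gives

$$
\frac{H}{c}\,\Delta_h(s)\ge\mathbb E\int_Q\big|\bar\psi(y+t_He_s,\ell,a_{H+1})-\bar\psi(y,\ell,a_1)\big|\,dy. \tag{6}
$$

Apply Lebesgue differentiation to the density and to its product with $\psi$. This gives $\sup_{\ell,a}|\bar\psi(y,\ell,a)-\psi(y)|\to0$ for almost every $y\in Q_1$. Also $t_H\to t$ in probability, and translation is continuous in $L^1_{\rm loc}$. The integrand in (6) therefore converges in measure to $|\psi(y+te_s)-\psi(y)|$. Fatou's lemma yields

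$$
\liminf_{h\to0}\frac{\Delta_h(s)}h\ge\frac{3cJ}{2t}>0 .
$$

If $\psi$ is a Lipschitz function of a boundary that omits $s$, its oscillation on $R^s$ is at most a constant times the longest remaining side. Hence $\Delta_h(s)=O(h)$ in that case.

### C.3 Noise variables

We bound the score by a product of two approximation errors, a device familiar from conditional independence testing [16].

Let $D=\mathcal U$, so that $\psi$ is a function of $X^{(D)}$. Let $E_h$ denote conditional expectation given the grid and the $D$-coordinates of the cell containing $X$. Let $E_h'$ be the same operator for the refined grid. Norms and expectations below include the randomness of the grids, and $r'=r/(r-1)$.

Let $\phi$ be a conditional expectation of $\psi$ given the information used by $E_h$ together with the cell coordinates of any set of features outside $D$. For $s\notin D$, both $\theta(R)$ and $\theta(R^s)$ have this form. Let $\tau$ be the conditional expectation of $\operatorname{sign}(\phi-E_h\psi)$ given $X^{(D)}$ and the grid. Then

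$$
\|\phi-E_h\psi\|_1=\mathbb E[(\psi-E_h\psi)\tau]=\mathbb E[(\psi-E_h\psi)(\tau-E_h\tau)]. \tag{7}
$$

Within one $D$-cell, $\tau(a)$ is the integral against $\mu_a$ of a fixed function bounded by one. If $\delta$ is the longest side of that cell, (A3) gives

$$
|\tau-E_h\tau|\le\delta\,(L+E_hL).
$$

Given $X$, each side divided by $h$ is a sum of two standard exponential variables. By Jensen's inequality, and by the same argument inside the refined cells,

$$
\|\tau-E_h\tau\|_r\le2\|\delta L\|_r\le Ch,\qquad \|\tau-E_h'\tau\|_r\le Ch^2. \tag{8}
$$

Hölder's inequality now bounds (7) by $Ch$. If $\psi$ is Lipschitz in $X^{(D)}$, then $\|\psi-E_h\psi\|_{r'}\le Ch$, and the bound improves to $Ch^2$. This proves the Lipschitz claim.

For general $\psi$, apply the first bound to the full cell means of both grids. This gives $\|E_h'\psi-E_h\psi\|_1\le\omega_h+Ch$. Interpolation between $L^1$ and $L^{2r'}$ then gives

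$$
\|E_h'\psi-E_h\psi\|_{r'}\le C(\omega_h+h)^\kappa,\qquad \kappa=\frac1{2r'-1}.
$$

Finally, split (7) as

$$
\mathbb E[(\psi-E_h'\psi)(\tau-E_h'\tau)]+\mathbb E[(E_h'\psi-E_h\psi)(\tau-E_h\tau)].
$$

Use (8), once with $\phi=\theta(R)$ and once with $\phi=\theta(R^s)$, to obtain

$$
\Delta_h(s)\le Ch^2+Ch(\omega_h+h)^\kappa=o(h). \tag{9}
$$

∎

## Appendix D: Consistent selection (proof of Theorem 3.3)

We first show that

$$
\hat\Delta_h(s)=\Delta_h(s)+O_p(h^2),\qquad \hat\omega_h=\omega_h+O_p(h^2). \tag{10}
$$

For one grid and a law $P$ of $(X,Y)$, both scores have the form

$$
\Gamma(P)=\sum_R\big|b_P(R)-P(R)\,\theta_P(R^+)\big|.
$$

Here $b_P(R)=\mathbb E_P[g(Y)1\{X\in R\}]$, and $R^+$ is the cell of a coarser partition that contains $R$.

Truncate $g$ at $\pm1/h$. This changes $\Gamma(P)$ by at most $2\mathbb E_P[|g|1\{|g|>1/h\}]\le2h^2\mathbb E_P|g|^3$. So we may assume $|g|\le1/h$.

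For two laws $P,P'$, every coarse cell satisfies

$$
P'(R^+)\,|\theta_P(R^+)-\theta_{P'}(R^+)|\le h^{-1}|P(R^+)-P'(R^+)|+|b_P(R^+)-b_{P'}(R^+)|.
$$

It follows that

$$
|\Gamma(P)-\Gamma(P')|\le2\sum_R\big\{h^{-1}|P(R)-P'(R)|+|b_P(R)-b_{P'}(R)|\big\}. \tag{11}
$$

When $P'$ is the empirical law, the right side has expectation at most $4h^{-1}n^{-1/2}\sum_R\sqrt{P(R)}$. Put $w(x)=\prod_j(1+|x^{(j)}|)^2$. By Cauchy–Schwarz,

$$
\Big(\sum_R\sqrt{P(R)}\Big)^2\le\mathbb E w(X)\sum_R\sup_R w^{-1}.
$$

The last sum factors over the axes. Each factor is at most $1+\sum_{\text{cuts }u}(1+|u|)^{-2}$, whose mean is at most $1+2h^{-2}$. The expected sampling error is therefore $O(n^{-1/2}h^{-p-1})=O(h^2)$.

An alteration of size $h^5$ moves an observation to a different cell with probability at most $h^3$. By (11), such alterations contribute $O_p(h^2)$. Averaging over $T$ grids contributes $O_p(T^{-1/2})=O_p(h^2)$, because $\Gamma(P)\le2\mathbb E|g(Y)|$. This proves (10).

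Put $\eta=\omega_h+h$, which tends to zero. By (10), the cutoff in (3) equals $(1+o_p(1))\,h/\log(1/\eta)$. This is $o_p(h)$, so Theorem 3.2 shows that every signal variable is selected with probability tending to one. By (9), (10) and $\eta\ge h$, a noise variable has score $O_p(h\eta^\kappa)$, which is of smaller order than the cutoff. ∎

## Appendix E: The high-dimensional procedure (proof of Theorem 4.1)

We show that all acceptance decisions are correct, and then that the graph recovers the blocks.

The statistic $\hat V_j(A)$ is the minimum empirical squared error over $[0,1]$-valued functions that are constant on at most $N^k$ cells. Rounding their values by at most $\gamma/64$ changes each empirical or population risk by at most $\gamma/32$. Apply Hoeffding's inequality at level $\gamma/16$ to all rounded functions, targets and sets. With probability at least $1-\alpha$, every $\hat V_j(A)$ is then within $\gamma/8$ of its population minimum. We work on this event.

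Put $v_j=\mathbb E\operatorname{Var}(Z_j\mid X)$, which is zero for $j\ge1$. By (A4):

- if $A$ is sufficient for $\psi_j$, then $v_j-\gamma/8\le\hat V_j(A)\le v_j+\gamma/4$;
- otherwise, $\hat V_j(A)\ge v_j+7\gamma/8$.

Whenever $\hat v_j\in[v_j-\gamma/8,\,v_j+\gamma/4]$, a set is therefore accepted exactly when it is sufficient.

*Part (a).* The short boundary in (A5) places $\hat v_0$ in this interval. If features $j$ and $s$ are joined, then by (1) one of them belongs to a Markov boundary for the other. Theorem 3.1 puts them in the same block, since a nonconstant feature is a boundary for itself.

Conversely, the features that increase the rank in (A5) form a basis. Every other feature $j$ is joined to all members of a minimal set $A_j$ of at most $k$ predecessors that determines it. By Lemma A.2, $dx^{(j)}$ lies in the span of the differentials of $A_j$.

By induction along the order, each differential lies in the span of the basis features in its own component of the feature graph. The spans of different components thus form a direct sum, so no circuit meets two components. Hence the components are the blocks.

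Finally, the neighbors of vertex $0$ lie in $\mathcal U$ and include the short boundary. Theorem 3.1 shows that the output is $\mathcal U$.

*Part (b).* Start with $B=\varnothing$ and scan the features once, adding $j$ unless $B$ is accepted for $j$. By Lemma A.2, this produces a basis. Put $\hat v_0=\hat V_0(B)$, which lies in the required interval because $B$ is sufficient. Run steps 3 and 4 using only $A=B$.

Target $j$ is joined to those $s\in B$ with $\partial_s^B\psi_j\ne0$. By Lemma A.2, these variables form a Markov boundary for $\psi_j$. The argument of part (a) now applies with $B$ placed first in the order. There are $O(mp)$ decisions, each costing $O(n)$ operations once the cells are labeled. ∎

## Appendix F: General relations (proofs of Theorem 5.1 and Proposition 5.2)

*Proof of Theorem 5.1.* Let $D$ be the union of the blocks on which $\psi$ depends, so that $\psi=f(x^{(D)})$. By continuity, every sufficient set meets each of these blocks.

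Within any open rectangle, the law of $(X^{(D)},X^{(D^c)})$ has the same null sets as a product measure. If $A$ is sufficient there, fixing a typical value of $x^{(D^c)}$ shows that $A\cap D$ is sufficient too. Hence $\mathcal U^*\subseteq D$.

Let $s$ lie in a block $C\subseteq D$. Call a point *regular* if all coordinate projections have their generic rank there. The regular set is open and dense. Locally, its complement lies in the zero set of an analytic function that is nonzero at any prescribed regular point of the chart.

Suppose that $\partial_s^B\psi=0$ on the regular set for every basis $B\ni s$. By Lemma A.1, for each regular value $z$ of the other blocks, $\psi(\cdot,z)$ is locally constant on the regular part of $\mathcal X_C$. In a convex analytic chart, a segment starting at a regular point contains only finitely many nonregular points. Continuity and connectedness therefore make $\psi(\cdot,z)$ constant. By continuity again, this holds for all $z$, contradicting $C\subseteq D$.

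So for some basis $B\ni s$, the support of $\partial_s^B\psi$ contains a regular point. In a small rectangle around it, $x^{(B)}$ is injective on $\mathcal X$. There $B$ is sufficient and $B\setminus\{s\}$ is not. Thus $s\in\mathcal U^*$, and $D=\mathcal U^*$.

Section C.2 used only a chart of this kind. Section C.3 used only (A3) and the identity $\psi=f(X^{(D)})$. Appendix D follows from these two bounds. Part (a) of Appendix E used the block description just proved and the "only if" part of Lemma A.2, which holds on the regular set. ∎

*Proof of Proposition 5.2.* We reduce from satisfiability. Take a formula in conjunctive normal form with variables $y_i$ and clauses $c$. Let $v$ and the $u_i$ be uniform on $(-1,1)$, and let $t$ and the $r_c$ be uniform on $(0,1)$, all independent. Put $\psi=Y=v\prod_cr_c$. The features are:

- the specified feature $X^{(s)}=vt$;
- the squares $v^2$ and $u_i^2$;
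- $u_ir_c$ for each occurrence of $y_i$ in a clause $c$;
- $u_ivr_c$ for each occurrence of its negation in a clause $c$.

Given a satisfying assignment, let $A$ consist of the squares and the occurrences of true literals. Then $X^{(A)}$ determines $|v|$ and every $r_c$, so $A\cup\{s\}$ is sufficient. Now negate $v$, together with every $u_i$ for which $y_i$ is false. This preserves the law and $X^{(A)}$, but negates $Y$. Hence $A$ is not sufficient, and $s\in\mathcal U$.

Conversely, suppose that $A\cup\{s\}$ is sufficient and $A$ is not. On the positive orthant, the logarithms of all the monomials are linear forms in the logarithms of the underlying variables. So $\log|Y|$ is a linear combination of $\log|X^{(j)}|$, $j\in A\cup\{s\}$, and by symmetry this identity holds on every orthant.

It follows that $A$ contains an occurrence from every clause. Since $t$ appears only in $X^{(s)}$, the coefficient of that feature is zero, so $X^{(A)}$ determines $|Y|$. If $A$ contained both $u_ir_c$ and $u_ivr_{c'}$, their product would reveal the sign of $Y$, and $A$ would be sufficient. The literals in $A$ are therefore consistent and satisfy every clause. ∎
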